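\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Iter}{\mathsf{Iter}}
\newcommand{\Time}{\mathsf{Time}}

\begin{document}

\title{A Phase Transition in the Smoothed Complexity of the\\ Classical Algorithm for Markov Decision Processes\\ with B\"uchi Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical algorithm for almost-sure winning in Markov decision processes (MDPs) with B\"uchi objectives needs linearly many iterations in the worst case, but only $O(\log n)$ on average over random $n$-vertex MDPs of constant out-degree at least two. We determine what happens between these extremes. An adversary chooses an MDP of out-degree at most $d$, with loops and parallel edges allowed. Each edge is then redirected to a uniformly random vertex, independently with probability $\eps$. For fixed $d\ge2$ and fixed $0<\eps<1$, we show that the largest expected number of iterations has a phase transition at $\eps=1-1/d$. First, below this threshold it is $\Theta(n/\log n)$. Second, at and above the threshold it is $\sqrt n$ up to polylogarithmic factors. The corresponding running times are $\Theta(n^2/\log n)$ and, up to polylogarithmic factors, $n^{3/2}$. Finally, for $\eps\ge 1/n$ below and bounded away from the threshold, we show that the exact order is $n\log(1/\eps)/\log n$.
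\end{abstract}

\section{Introduction}

We ask how much random noise is needed to destroy the hard instances of the classical algorithm for MDPs with B\"uchi objectives. We first recall the problem and the known bounds, and then state our results.

\smallskip\noindent{\bf Markov decision processes and qualitative analysis.}
An MDP is a directed graph in which a controller chooses the next edge at some vertices and chance chooses it at the others. A B\"uchi objective asks that a given set of vertices be visited infinitely often. Qualitative analysis computes the vertices from which the controller can achieve this with probability~1. It is a basic subroutine of probabilistic verification. The classical algorithm~\cite{CY95,dA97} alternates graph reachability with an attractor computation until no more vertices are removed.

\smallskip\noindent{\bf Previous results.}
For constant out-degree, the classical algorithm takes $\Theta(n)$ iterations and $\Theta(n^2)$ time in the worst case. More elaborate algorithms take $O(n^{3/2})$ time~\cite{CJH03}, or near-linear expected time using randomization~\cite{CDHS19}. Chatterjee, Joglekar and Shah~\cite{CJS15} showed that the classical algorithm is optimal on average. If every vertex picks a uniformly random set of successors, of bounded size at least two, then the expected number of iterations is $O(\log n)$ and the expected time is $O(n)$.

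Their model leaves no structure in the graph, so it is natural to ask whether partial randomness suffices. This is a question of smoothed analysis~\cite{ST04}. The smoothed analyses of MDPs and graph games that we know of perturb rewards or transition probabilities and keep the graph fixed. They give lower bounds for policy iteration on MDPs~\cite{CY23} and polynomial upper bounds for deterministic games~\cite{LS24,ACL26,LS26}. Such perturbations have no effect on qualitative analysis, which depends only on the graph. Discrete perturbations have been studied for other problems~\cite{BBM03,MP26}, and random rewiring of edges is familiar from~\cite{WS98}. We know of no earlier smoothed bound for the classical algorithm.

\smallskip\noindent{\bf Our contribution.}
Start from any MDP with $n$ vertices and out-degree at most $d$, where $d\ge2$ is fixed and loops and parallel edges are allowed. Replace the head of each edge, independently with probability $\eps$, by a uniformly random vertex. Let $\Iter_d(n,\eps)$ be the largest expected number of iterations over all starting MDPs. The case $\eps=0$ is the worst case. The case $\eps=1$, conditioned on having no parallel edges, is the constant out-degree model of~\cite{CJS15}. We prove the following.

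\begin{enumerate}
\item \emph{Below the threshold} (Theorem~\ref{thm:below}). For fixed $0<\eps_0<1-1/d$, uniformly over $1/n\le\eps\le\eps_0$,
\[
\Iter_d(n,\eps)=\Theta\left(\frac{n\log(1/\eps)}{\log n}\right).
\]
\item \emph{At and above the threshold} (Theorem~\ref{thm:above}). For fixed $1-1/d\le\eps<1$, the value $\Iter_d(n,\eps)$ is $\Omega(\sqrt n)$ and $O(\sqrt n\log^6n)$. For fixed $\eps>1-1/d$ the upper bound is $O(\sqrt n\log^4n)$.
\end{enumerate}
The same bounds multiplied by $n$ hold for the running time. In the second case we do not determine whether any logarithmic factor is needed.

\smallskip\noindent{\em Implications of our results.}
The linear average running time is fragile: it fails for every fixed $\eps<1$, even when all out-degrees equal two. For $d=2$, rewiring $49\%$ of the edges saves only a logarithmic factor over the worst case. Rewiring $50\%$ lowers the exponent of the running time from $2$ to $3/2$, and rewiring $99\%$ lowers it no further. In particular, for no fixed $\eps<1$ does the classical algorithm asymptotically beat the worst-case guarantee of~\cite{CJH03}.

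\smallskip\noindent{\em Technical contributions.}
For the lower bounds we view the algorithm as evaluating a circuit with gates $\min$, $\max$ and $+1$. Below the threshold we make the circuit fault tolerant, following the redundancy ideas of von Neumann~\cite{vN56} and Pippenger~\cite{Pip85}. Above it, we balance the gates so that the noise itself sustains a critical cascade; related cascades occur in random Boolean networks~\cite{SS06}.

The main difficulty is the $\sqrt n$ upper bound. The starting graph is arbitrary, and each reachability computation reveals information about all remaining edges. We show that this information can be ignored at the cost of a factor $n$ in probability, and that global reachability is needed only $O(\log^2n)$ times in expectation. In between, the algorithm is bounded by a monotone cascade. To bound the length of every such cascade we combine Sellke's construction for epidemics~\cite{Sel83} with a device of Addario-Berry~\cite{AB19} for the heights of trees.

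\section{Definitions}

\noindent{\bf MDPs and B\"uchi objectives.}
An MDP $G$ has a directed graph $(V,E)$ with $|V|=n$, a partition of $V$ into \emph{player-1} and \emph{probabilistic} vertices, and a set $B\subseteq V$ of \emph{B\"uchi} vertices. Loops and parallel edges are allowed. Each vertex has an ordered list of at least one and at most $d$ outgoing edges. An edge leads from its \emph{tail} to its \emph{head}. A probabilistic vertex takes each of its edges with positive probability, and the values play no role. A vertex is \emph{almost-sure winning} if from it player~1 can visit $B$ infinitely often with probability~1.

A set $X\subseteq V$ is \emph{closed} if each of its player-1 vertices has an edge into $X$ and each of its probabilistic vertices has all its edges into $X$. We write $\Gamma(X)$ for the set of vertices that have a path to $B$ lying entirely in $X$.

\smallskip\noindent{\bf Classical algorithm.}
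Let $V^1=V$. Iteration $i$ computes $Z^i=\Gamma(V^i)$ and $U^i=V^i\setminus Z^i$, and stops if $U^i=\emptyset$. Otherwise it deletes the \emph{random attractor} of $U^i$. That is, it deletes $U^i$, and then repeatedly deletes probabilistic vertices with some deleted successor and player-1 vertices with only deleted successors. The remaining set $V^{i+1}$ is the largest closed subset of $Z^i$.

Let $I\le n+1$ be the number of iterations, and put $V^i=V^I$ for $i>I$. The output $V^I$ is the largest closed set $X$ with $\Gamma(X)=X$, and it is the almost-sure winning set~\cite{CY95,dA97}. Iteration $i$ computes $Z^i$ from scratch and takes time $\Theta(1+|V^i|)$.

\smallskip\noindent{\bf Smoothed complexity.}
In the random MDP $G_\eps$, each edge of $G$ is independently \emph{rewired} with probability $\eps$ and is otherwise \emph{intact}. Rewired edges receive independent uniform heads in $V$. We define $\Iter_d(n,\eps)$ and $\Time_d(n,\eps)$ as the maxima over $G$ of the expected number of iterations and of the expected running time on $G_\eps$. Throughout, $d\ge2$ is fixed and $n$ is sufficiently large. We write $H_k=\sum_{i=1}^k1/i$. Standard probabilistic facts are collected in the appendix.

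\smallskip\noindent{\bf Removal times.}
Let $\tau(v)=\sup\{i: v\in V^i\}$, so that $\tau(v)=\infty$ exactly for the winning vertices. For $i\ge2$, let $J^i$ be the set of vertices of $V^i$ with an edge into $V^{i-1}\setminus V^i$. These are player-1 vertices, since $V^i$ is closed.

\begin{lemma}\label{lem:rules}
The following hold in every MDP.
\begin{enumerate}
\item The value $\tau(v)$ is the minimum of $\tau$ over the successors of $v$ if $v$ is probabilistic, and the maximum if $v$ is a player-1 vertex.
\item If $v\notin B$ is a player-1 vertex whose successors are exactly $v$ and some $u\in B$, then $\tau(v)=\tau(u)+1$.
\item For $i\ge2$, every vertex of $U^i$ has a path inside $U^i$ to $J^i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We show that $v\in V^i$ if and only if all successors (respectively, some successor) of $v$ lie in $V^i$. One direction is closedness. For the other, with $i\ge2$, induction gives $v\in V^{i-1}$. Then $V^i\cup\{v\}$ is a closed subset of $Z^{i-1}$, so $v\in V^i$.

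(2) If $u\in V^i$, then $\{v\}$ is a closed subset of $Z^i$. If $u\notin V^i$, then $v\notin Z^i$.

(3) A vertex of $U^i$ has a path to $B$ inside $V^{i-1}$. This path must leave $V^i$, and until it does so it stays in $U^i$.
\end{proof}

The next lemma says that the run up to iteration $t$ hardly depends on the edges of the vertices that are still present.

\begin{lemma}[Locality]\label{lem:locality}
Let $G'$ arise from $G$ by changing the outgoing edges, and possibly the B\"uchi status, of the vertices in a set $P\subseteq V^t$. Suppose that in $G'$ the set $V^t$ is closed and every vertex of $P$ has a path inside $V^t$ to a B\"uchi vertex. Then $V^1,\dots,V^t$ are the same for $G$ and $G'$.
\end{lemma}
\begin{proof}
Suppose that $V^i$ is the same for both, where $i<t$. In both MDPs all of $P$ reaches a B\"uchi vertex inside $V^i$. So in both, $Z^i$ is the set of vertices that reach $B\cup P$ inside $V^i$, and this set does not depend on the edges leaving $P$. The set $V^t\subseteq Z^i$ is closed in both MDPs, and a superset of $V^t$ is closed in $G$ exactly when it is closed in $G'$. Hence $V^{i+1}$ is the same.
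\end{proof}

\section{Smoothed Analysis below the Threshold}

We first prove an upper bound that holds for all $\eps>0$. We then show that it is tight when $\eps\ge1/n$ stays below a constant smaller than $1-1/d$.

\subsection{Upper bound}

The idea is that an iteration with small $J^i$ has a fair chance of being the last.

\begin{lemma}\label{lem:stop}
Let $0<z\le n$ and let $k\ge0$ be an integer. In $G_\eps$, the expected number of iterations $2\le i\le I$ with $|Z^i|\ge z$ and $|J^i|\le k$ is at most $(2n/(\eps z))^k$.
\end{lemma}
\begin{proof}
An \emph{outcome} lists the heads of all edges. These heads are independent, and each takes any given value with probability at least $\eps/n$. Fix $i\ge2$, and let $\mathcal A_i$ be the set of outcomes in which iteration $i$ is counted.

For $\omega\in\mathcal A_i$ put $P=J^i\cap U^i$. Let $F$ contain, for each $v\in P$, the first edge of $v$ with head in $V^i$. The \emph{cylinder} of $\omega$ is the set of outcomes that agree with $\omega$ outside $F$. Its \emph{stopping part} consists of those in which all heads of $F$ lie in $Z^i(\omega)$. The stopping part has at least a fraction $(\eps z/n)^k$ of the probability of the cylinder.

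Let $\omega'$ be in the stopping part. By Lemma~\ref{lem:locality} it has the same sets $V^1,\dots,V^i$ as $\omega$. By Lemma~\ref{lem:rules}(3), every vertex of $V^i$ now reaches $B$ inside $V^i$, so $I(\omega')=i$. The set $J^i$ and the first edge into $V^i$ of each vertex are also unchanged. Thus $\omega'$ and the subset $P\subseteq J^i$ determine the cylinder.

Choose one $\omega$ for each distinct cylinder. The cylinders cover $\mathcal A_i$, and no outcome lies in more than $2^k$ of their stopping parts. Therefore
\[
\Prb(\mathcal A_i)\le (2n/(\eps z))^k\,\Prb(I=i).
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}[Main lemma for the upper bound]\label{lem:upper1}
For all $0<\eps\le1$ we have $\Iter_d(n,\eps)=O(n\log(2/\eps)/\log n)$.
\end{lemma}
\begin{proof}
For $1\le j\le\log_2n+1$, put $z=n/2^j$ and consider the iterations with $z<|V^i|\le2z$. All but the first and last of them have $i\ge2$ and $|Z^i|\ge|V^{i+1}|>z$. Their values $|J^i|$ sum to at most $2dz$, since each vertex counted loses an edge. Let
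\[
k=\left\lfloor \frac{\ln n}{2\ln(2^{j+1}/\eps)}\right\rfloor .
\]
At most $2dz/(k+1)$ of these iterations have $|J^i|>k$. By Lemma~\ref{lem:stop}, the expected number with $|J^i|\le k$ is at most $\sqrt n$. Hence
\[
\Exp[I]\le O(\sqrt n\log n)+\sum_{j\ge1}\frac{4dn\ln(2^{j+1}/\eps)}{2^j\ln n}
=O\left(\frac{n\log(2/\eps)}{\log n}\right).\qedhere
\]
\end{proof}

\subsection{Lower bound}

Fix $0<\eps_0<1-1/d$, let $p=1-\eps_0$, and let $1/n\le\eps\le\eps_0$. We build a sequence of narrow layers, each of which costs the algorithm an iteration. Noise can prevent a removal or cause it too early, and every layer corrects both kinds of error.

\smallskip\noindent{\em Cells.}
A \emph{trap} is a non-B\"uchi player-1 vertex with two loops. A \emph{delay vertex} is a non-B\"uchi player-1 vertex with a loop and one edge to a B\"uchi vertex. A \emph{cell} is a complete $d$-ary tree of depth $h$, directed away from its root. Its internal vertices are probabilistic B\"uchi vertices, and its leaves are delay vertices. Each leaf points to the top of its own binary tree of three player-1 B\"uchi vertices. The two lower vertices of this small tree have two outgoing edges each. These four edges are the \emph{inputs} of the leaf.

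\smallskip\noindent{\em Constants.}
Let $N_h$ be the size of generation $h$ of a branching process with offspring law $\mathrm{Bin}(d,p)$. Since $dp>1$, we have $N_h\to\infty$ with some probability $\zeta>0$. Put $a=\min(\zeta,p^2)/4$ and choose $h$ so large that
\begin{equation}\label{eq:h}
\Exp\big[1-(1-p^8a^4)^{N_h}\big]\ge2a
\qquad\text{and}\qquad (1-a^4)^{d^h}\le 1/256 .
\end{equation}
Let $c$ be the number of vertices of a cell. Choose $0<b<a$ such that $1/b$ is an integer and $2e^3d^hb\le1/4$. Put $\eta=b/(4dc)$ and $\delta=p\eta/4$. Finally let $w=C\lceil\ln n/\ln(1/\eps)\rceil$, where $C=C(d,\eps_0)$ is a sufficiently large multiple of $2/b$.

\smallskip\noindent{\em The MDP.}
There are layers $0,\dots,T$, where $T+1=\lfloor\delta n/(cw)\rfloor$. Layer~$0$ consists of $w$ traps, which we also call roots. Every other layer consists of $w$ cells whose inputs point to roots of the preceding layer. The choice of these roots, called the \emph{wiring}, is made below. All remaining vertices form the \emph{sea}; they are player-1 B\"uchi vertices with two loops.

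A vertex of $G_\eps$ is \emph{safe} if the walk from it along first edges lies entirely in the sea. Safe vertices have $\tau=\infty$. At each new sea vertex, this walk meets an intact loop with probability at least $p$, and leaves the sea with probability at most $\delta$. So a sea vertex is unsafe with probability at most $\delta/p$, and the expected number of unsafe vertices is at most $2\delta n/p=\eta n/2$. With probability at least $1/2$, at most $\eta n$ vertices are unsafe. We fix such an outcome for the edges of the sea.

\smallskip\noindent{\em Marking the roots.}
In layer~$0$, a root is \emph{doomed} if both its loops are intact, and no root is \emph{suspect}. In later layers:
\begin{itemize}
\item A root is doomed if it has an intact path to a leaf such that the eight edges leaving the leaf and its small tree are intact, and all four inputs are wired to doomed roots.
\item A root is suspect if some edge of its cell is rewired to an unsafe vertex, or some leaf has all four inputs wired (in $G$) to suspect roots.
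\end{itemize}

\begin{lemma}\label{lem:marks}
Doomed roots have $\tau<\infty$. Roots of layer $t$ that are not suspect have $\tau\ge t+1$.
\end{lemma}
\begin{proof}
Both claims are clear in layer $0$, and the first follows by induction from Lemma~\ref{lem:rules}. Consider a cell of layer $t\ge1$ whose root is not suspect. All its rewired edges lead to vertices with $\tau=\infty$. By induction, each leaf has an input wired to a root with $\tau\ge t$. By the maximum rule, the top of its small tree has $\tau\ge t$. The leaf itself has $\tau=\infty$ if one of its edges is rewired, and $\tau\ge t+1$ otherwise. The minimum rule now gives $\tau\ge t+1$ at the root.
\end{proof}

Call a layer \emph{good} if it has at least $aw$ doomed roots and at most $bw$ suspect roots.

\begin{lemma}[Main lemma for the lower bound]\label{lem:layers}
For some wiring, with probability at least $1/3$, at most $\eta n$ vertices are unsafe and all layers are good.
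\end{lemma}
\begin{proof}
It suffices to show that a layer fails to be good with probability $O(n^{-2})$, given the sea and given good earlier layers. Let $\eps_1=(4^{1/b}dc)^{-2}$.

\emph{Case $\eps\ge\eps_1$.} Wire every input to an independent uniform root of the preceding layer. Given the earlier layers, the cells of a layer are independent. By~\eqref{eq:h}, each root is doomed with probability at least $2a$; in layer~$0$ this follows from $p^2\ge2a$. Each root is suspect with probability at most $dc\eta+d^hb^4\le b/2$. By Hoeffding's inequality, the layer fails with probability at most $2e^{-b^2w/2}$, which is $O(n^{-2})$ for large $C$. Averaging yields a fixed wiring.

\emph{Case $\eps<\eps_1$.} Say that a cell is \emph{covered} by a set of roots if one of its leaves has all inputs wired to that set. Between consecutive layers we use a wiring with two properties:
\begin{itemize}
\item every set of at least $aw$ roots covers at least $w/2$ cells;
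\item every set of at most $bw$ roots covers at most $bw/2$ cells.
\end{itemize}
Such a wiring exists. A uniform wiring violates the first property with probability at most $2^w2^w256^{-w/2}\le1/4$, and the second with probability at most
\[
\binom{w}{bw}\binom{w}{bw/2}(d^hb^4)^{bw/2}\le(2e^3d^hb)^{bw/2}\le1/4 .
\]
With this wiring, a layer is good provided the earlier layers are good and at most $bw/2$ of its cells (or traps) have a rewired edge. The latter condition fails with probability at most $2^w(dc\eps)^{bw/2}\le\eps^{bw/4}\le n^{-2}$.
\end{proof}

\begin{theorem}\label{thm:below}
Fix $d\ge2$ and $0<\eps_0<1-1/d$. Uniformly over $1/n\le\eps\le\eps_0$,
\[
\Iter_d(n,\eps)=\Theta\left(\frac{n\log(1/\eps)}{\log n}\right)
\qquad\text{and}\qquad
\Time_d(n,\eps)=\Theta\left(\frac{n^2\log(1/\eps)}{\log n}\right).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper1} gives the upper bounds. On the event of Lemma~\ref{lem:layers}, layer $T$ has a doomed root that is not suspect, because $b<a$. By Lemma~\ref{lem:marks} there are at least $T+1$ iterations. Each of them processes at least $(1-\eta)n$ vertices.
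\end{proof}

\section{Smoothed Analysis at and above the Threshold}

In this section $0<\eps<1$ is fixed and $p=1-\eps$. Section~\ref{sec:lower2} proves a lower bound for every such $\eps$. The other subsections prove the upper bound for $\eps\ge1-1/d$.

\subsection{Lower bound}\label{sec:lower2}

\noindent{\em The MDP.}
We choose $G$ at random; by averaging, some fixed $G$ does at least as well. A \emph{gate} is a B\"uchi vertex with two edges whose heads are independent and uniform. The MDP has
\begin{itemize}
\item $s=\lceil24\sqrt n/p^2\rceil$ traps;
\item $g=\lfloor n/20\rfloor$ delay vertices, each pointing to its own \emph{private} gate, which is probabilistic with probability $1/2$;
\item $f=n-s-2g$ \emph{free} gates, each probabilistic with probability $1/2+\eps g/(2f)$.
\end{itemize}
All choices are independent. Call an edge of $G_\eps$ \emph{random} if it leaves a gate or is rewired. Given the vertex types and the set of random edges, the heads of these edges are independent and uniform. A \emph{fixed loop} is a loop that is not random. A delay vertex is \emph{slow} if both its edges are intact.

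A probabilistic vertex is \emph{ready} for a set $D$ if it has an edge into $D$. A player-1 vertex is ready for $D$ if all its edges other than fixed loops lead into $D$. Let $D_0=\emptyset$. To form $D_{t+1}$ from $D_t$, first add the slow vertices that are ready for $D_t$. Then add vertices that are not slow and are ready for the current set, for as long as possible. Let $D_\infty=\bigcup_tD_t$.

\begin{lemma}\label{lem:D}
Every vertex of $D_\infty$ is eventually removed. With probability at least $6/7$, we have $V\setminus V^{t+1}\subseteq D_t$ for all $t\ge0$.
\end{lemma}
\begin{proof}
The first claim follows by induction from Lemma~\ref{lem:rules}(1), together with the fact that a vertex with a fixed loop cannot reach $B$ once its other successors are gone.

There are at most $n/16$ non-B\"uchi vertices. A cycle among them that is not a fixed loop consists of rewired edges. The expected number of such cycles is at most $\sum_{\ell\ge1}(n/16)^\ell(2/n)^\ell=1/7$. Suppose there is none.

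Assume $V\setminus V^t\subseteq D_{t-1}$, and let $X=V\setminus D_t\subseteq V^t$. The set $X$ is closed, since each of its vertices is slow or is not ready for $D_t$. From a vertex of $X$, follow edges inside $X$ other than fixed loops. As there is no cycle of the above kind, we arrive at a B\"uchi vertex or at a slow vertex of $X$. The gate of such a slow vertex lies outside $D_{t-1}$, and hence in $V^t$. Thus $X\subseteq Z^t$, and so $X\subseteq V^{t+1}$.
\end{proof}

\begin{lemma}[Main lemma for the lower bound]\label{lem:lower2}
For fixed $0<\eps<1$, we have $\Iter_d(n,\eps)=\Omega(\sqrt n)$ and $\Time_d(n,\eps)=\Omega(n^{3/2})$. This holds even for MDPs in which all out-degrees equal two.
\end{lemma}
\begin{proof}
List the vertices in the order in which they enter $D_\infty$, breaking ties in a fixed way, and then list the others in a fixed order. The \emph{rank} of a random edge is the position of its head in this list. By Proposition~\ref{prop:ranks}, the ranks are independent and uniform, given the vertex types and the set of random edges.

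For a gate, let $\theta$ be the smaller of its two ranks if it is probabilistic, and the larger otherwise. For a delay vertex, let $\theta$ be the maximum of the ranks of its rewired edges and, if the edge to its gate is intact, the value $\theta$ of that gate. With $x=k/n$, the probability that $\theta\le k$ is
\[
\begin{array}{ll}
x & \text{for a private gate,}\\[2pt]
x+(\eps g/f)\,x(1-x) & \text{for a free gate,}\\[2pt]
x(p+\eps x)=x-\eps x(1-x) & \text{for a delay vertex.}
\end{array}
\]
Let $\Phi(k)$ count the gates and delay vertices with $\theta\le k$, and let $\Psi(k)$ count the slow ones among them. The quadratic terms cancel, so $\Exp\,\Phi(k)=(n-s)x$. Also $\Exp\,\Psi(k)=p^2gx$.

Apply Proposition~\ref{prop:facts}(2) with deviation $2\sqrt n$ to each of the three classes and to $\Psi$. With probability at least $1-8e^{-8}$, for all $k$,
\[
|\Phi(k)-(n-s)k/n|\le6\sqrt n\qquad\text{and}\qquad|\Psi(k)-p^2gk/n|\le2\sqrt n .
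\]
With probability $1-o(1)$, at least $p^2s/2$ traps have both loops intact. These events and the event of Lemma~\ref{lem:D} hold together with probability at least $1/2$. Assume that they do.

Let $k_t=|D_t|$. Each vertex of $D_{t+1}$ other than a trap has $\theta\le k_{t+1}$, and each slow one has $\theta\le k_t$. Hence $k_{t+1}\le s+\Phi(k_{t+1})-\Psi(k_{t+1})+\Psi(k_t)$, which gives
\[
k_{t+1}-k_t\le\frac{n}{p^2g}\,(s+10\sqrt n)=O(\sqrt n).
\]
Now let $k=|D_\infty|$. The set $D_\infty$ contains all traps with intact loops and all vertices counted by $\Phi(k)$. So $k\ge p^2s/2+(n-s)k/n-6\sqrt n$, and the choice of $s$ gives $k\ge p^2n/4$.

The algorithm therefore removes at least $p^2n/4$ vertices in total, but only $O(t\sqrt n)$ in its first $t$ iterations. It follows that $\Omega(\sqrt n)$ iterations start with at least $3n/4$ vertices.
\end{proof}

\subsection{Locally losing vertices}

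From now on $G$ is arbitrary and $\eps\ge1-1/d$, so $p\le1/d\le1/2$. Let $R$ be the set of rewired edges, and let $R(X)$ be the set of those with head in $X$.

\smallskip\noindent{\em The local MDP.}
For $X\subseteq V$ and $F\subseteq R$, form an MDP on $X\cup\{\top,\bot\}$. The two new vertices have only loops; $\top$ is B\"uchi and $\bot$ is not. Among the edges with tail in $X$, keep the intact edges with head in $X$, redirect the edges of $F$ to $\top$, and redirect all others to $\bot$. Let $\Lambda(X,F)$ be the set of vertices of $X$ that are almost-sure winning in this MDP. It is increasing in both $X$ and $F$, and it does not depend on the heads of the rewired edges.

We call the vertices of $V^t\setminus\Lambda(V^t,R(V^t))$ \emph{locally losing at time $t$}. They lose even if every surviving rewired edge is declared winning. Our goal in this subsection is to show that they are removed soon after iteration $t$. When we count the vertices of a given type on a path, we omit its last vertex.

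\begin{lemma}\label{lem:path}
If some vertex of $V^{t+K}$ is locally losing at time $t$, then there is a simple intact path with at least $K$ player-1 vertices, all of whose vertices are locally losing at time $t$.
\end{lemma}
\begin{proof}
Let $M$ be the MDP defining $\Lambda(V^t,R(V^t))$. Since $V^t$ is closed, we may delete $\bot$ from $M$ without changing the winning set. We claim that $V^{t+i}\subseteq V^{i+1}(M)$ for all $i\ge0$. If this holds for $i$, then $Z^{t+i}\subseteq Z^{i+1}(M)$, because the first rewired edge on a path to $B$ leads to $\top$ in $M$. So $V^{t+i+1}\cup\{\top\}$ is a closed subset of $Z^{i+1}(M)$, which proves the claim for $i+1$.

Thus some vertex has removal time $K+1\le\tau_M<\infty$ in $M$. Consider any vertex with finite $\tau_M=i\ge2$. By the construction of the attractor, it has a path to $U^i(M)$ through vertices with $\tau_M=i$. By Lemma~\ref{lem:rules}(3), this path continues inside $U^i(M)$ to a player-1 vertex having a successor with $\tau_M=i-1$. Shorten the path to a simple one, and repeat from that successor. The pieces are disjoint and avoid $\top$, so together they form the required path.
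\end{proof}

Above the threshold, long intact paths are unlikely and Lemma~\ref{lem:path} suffices. The threshold itself needs three more lemmas. A \emph{$t$-thread} is a simple intact path inside $V^t$ on which no player-1 vertex is the tail of an edge of $R(V^t)$. The path in Lemma~\ref{lem:path} is a $t$-thread.

\begin{lemma}\label{lem:thread}
Let $K_0=\lceil20\ln n\rceil$. With probability $1-O(n^{-2})$, for every $t$, no $t$-thread has at least $K_0$ player-1 vertices and at least $K_0$ probabilistic vertices.
\end{lemma}
\begin{proof}
Fix $t\le n+1$ and a simple path of $G$ with at least $K_0$ vertices of each type. In $G_\eps$, turn all vertices of the path into B\"uchi vertices with only a loop, and let $W$ be the set $V^t$ of the resulting MDP. The set $W$ is independent of the edges of $G_\eps$ that leave the vertices of the path. If the path is a $t$-thread, then $V^t=W$ by Lemma~\ref{lem:locality}.

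Condition on $W$ and put $y=|W|/n$. For the path to be a $t$-thread, its edges must be intact, no other edge of a player-1 vertex on it may be rewired into $W$, and no other edge of a probabilistic vertex on it may be rewired out of $W$. At a vertex $v$ of out-degree $d_v$, these requirements have probability
\[
p(1-\eps y)^{d_v-1}\qquad\text{or}\qquad p\big(1-\eps(1-y)\big)^{d_v-1},
\]
according to its type. Both quantities are at most $1/d_v$. Since $\eps\ge1/2$ and $p\le1/d$, the first is at most $3/(4d_v)$ when $y\ge1/2$, and the second is at most $3/(4d_v)$ when $y\le1/2$.

So the path is a $t$-thread with probability at most $(3/4)^{K_0}\prod_v1/d_v$. These products sum to at most $1$ over the paths with a given start and length. The union bound over $t$, the start and the length gives $(n+1)n^2(3/4)^{K_0}=O(n^{-2})$.
\end{proof}

\begin{lemma}\label{lem:survive}
Condition on $R$, and fix $F\subseteq R$ and $0<y<1$. With probability at least $1-(1-y)^{|F|}$, for every $t$ with $|V^{t+1}|\ge yn$, some edge of $F$ has its head in $V^t$.
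\end{lemma}
\begin{proof}
Reveal the heads of all edges outside $F$. To \emph{query} a vertex is to reveal which edges of $F$ point to it. We simulate the algorithm by queries, and query each vertex no later than when it is deleted.

At the start of iteration $i$, also query all vertices of $V^i$ that cannot reach $B$ inside $V^i$ without using $F$. Every unqueried vertex then lies in $Z^i$. So each edge of $F$ either has a known head or is known to point into $Z^i$, and this determines $Z^i$. Each step of the attractor computation depends only on the edges into deleted vertices, which are known.

Suppose that no edge of $F$ has its head in $V^t$. Then all heads of $F$ were found before iteration $t$. Moreover, no vertex queried by then lies in $Z^t$, since paths inside $V^t$ do not use $F$. If $|V^{t+1}|\ge yn$, all heads of $F$ are therefore among the first $(1-y)n$ distinct vertices queried. By Proposition~\ref{prop:ranks}, this has probability at most $(1-y)^{|F|}$.
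\end{proof}

For a player-1 vertex $v$, let $C(v)$ be the set of vertices reachable from $v$ by intact paths consisting entirely of player-1 vertices.

\begin{lemma}\label{lem:cluster}
For $0<y<1$ there is an $\ell=O(y^{-1/2}\log n)$ such that the following holds with probability $1-O(n^{-2})$. Whenever $C(v)$ contains a simple intact path with $\ell$ edges starting at $v$, and $|V^{t+1}|\ge yn$, some edge of $R(V^t)$ has its tail in $C(v)$.
\end{lemma}
\begin{proof}
Let $s=\lceil32y^{-1}\ln n\rceil$, $\gamma=\sqrt{(\ln n)/s}\le1/2$ and $\ell=\lceil10\sqrt{s\ln n}\,\rceil$. Fix $v$. Explore $C(v)$ by breadth-first search, testing one edge at a time for being intact. The tests are independent coin tosses; if the search ends early, we add dummy tosses.

Let $\mathcal A$ be the event that at most $s$ edges have their tails in $C(v)$ and that $C(v)$ contains a path as in the statement. It is determined by the first $s$ tosses. If edges were intact with probability $p'=(1-\gamma)p$, then $\mathcal A$ would have probability at most $(dp')^\ell\le e^{-\gamma\ell}$. The Cauchy--Schwarz inequality, applied to the likelihood ratio of $s$ tosses, gives
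\[
\Prb(\mathcal A)^2\le e^{-\gamma\ell}\left(1+\frac{(p-p')^2}{p'(1-p')}\right)^{s}
\le e^{-\gamma\ell+2\gamma^2s}\le n^{-8}.
\]

By Hoeffding's inequality, at least $s/4$ of the first $s$ tosses say ``rewired'', except with probability $e^{-s/8}\le n^{-4}$. So, except with probability $2n^{-4}$, the existence of the path implies that at least $s/4$ rewired edges have their tails in $C(v)$. This set of edges is determined by $R$. Lemma~\ref{lem:survive} applies to it with failure probability at most $e^{-ys/4}\le n^{-8}$. A union bound over $v$ completes the proof.
\end{proof}

\begin{lemma}[Main lemma for locally losing vertices]\label{lem:local}
Let $1\le N\le n$. There is a positive integer $K=O(\sqrt{n/N}\log^2n)$ such that, with probability $1-O(n^{-2})$,
\[
V^{t+K}\subseteq\Lambda(V^t,R(V^t))\qquad\text{for all $t$ with $|V^{t+1}|\ge N/2$.}
\]
If $\eps>1-1/d$, we may take $K=O(\log n)$.
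\end{lemma}
\begin{proof}
The expected number of simple intact paths with $K$ edges is at most $n(dp)^K$. For $dp<1$ the claim therefore follows from Lemma~\ref{lem:path}.

In general, assume the conclusions of Lemmas~\ref{lem:thread} and~\ref{lem:cluster} with $y=N/(2n)$, and let $K=K_0(\ell+1)$. If the inclusion fails for $t$, Lemma~\ref{lem:path} gives a $t$-thread of locally losing vertices with at least $K$ player-1 vertices. It has fewer than $K_0$ probabilistic vertices, so it contains $\ell+1$ consecutive player-1 vertices. Let $v$ be the first of these.

By Lemma~\ref{lem:cluster}, an intact path of player-1 vertices leads from $v$ to the tail of an edge of $R(V^t)$. By Lemma~\ref{lem:rules}(1), this path lies in $V^t$. Player~1 can thus move from $v$ to $\top$ in the local MDP, although $v$ is locally losing. This is a contradiction.
\end{proof}

\subsection{Monotone cascades}

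Removing the locally losing vertices cuts the rewired edges that point to them, which creates new locally losing vertices. The next lemma bounds the length of any process of this kind. It assumes nothing about the rule $L$ except monotonicity.

\begin{lemma}[Main lemma for cascades]\label{lem:cascade}
Let $F$ and $Y$ be nonempty finite sets with $|F|=m$, let $L:2^F\to2^Y$ be increasing, and let $\varphi:F\to Y$ be a uniformly random map. Put $S_0=\emptyset$ and $S_{k+1}=\varphi^{-1}(L(S_k))$. Let $T$ be the least $k$ with $S_{k+1}=S_k$. For every integer $\lambda\ge1$, with probability at least $1-em^{3/2}2^{-\lambda}$,
\[
T\le1+8\lambda H_m\sqrt{|S_T|}.
\]
\end{lemma}
\begin{proof}
\emph{Changing the probability space.} Following~\cite{Sel83}, give the elements of $F$ independent uniform labels in $[0,1]$, and let $S_{k+1}$ be the set of elements with label at most $x_k=|L(S_k)|/|Y|$. This does not change the law of the sequence $(S_k)$. Indeed, in both versions, given the past, each element outside $S_k$ joins independently with probability $(x_k-x_{k-1})/(1-x_{k-1})$, where $x_{-1}=0$.

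Condition on the ordering of $F$ by labels, which is independent of the set of label values. Let $F_i$ consist of the first $i$ elements, and let $A(i)$ be the number of labels that are at most $|L(F_i)|/|Y|$. The function $A$ is nondecreasing, and $a_k=|S_k|$ satisfies $a_{k+1}=A(a_k)$.

\emph{A harmonic sum.} As in~\cite{AB19}, we bound $T$ by a sum of reciprocals. Let $\rho(g)=1/g$ for $1\le g\le m$, let $\rho(g)=0$ otherwise, and put $\Sigma_\ell=\sum_{i=1}^\ell\rho(A(i)-i)$. Write $b_k=a_k-a_{k-1}$, so that $b_k\ge1$ for $1\le k\le T$. For $1\le k<T$ and $a_{k-1}<i\le a_k$ we have $1\le A(i)-i\le a_{k+1}-i$. Using $1+u\ge2\sqrt u$, we get for $T\ge1$
\begin{equation}\label{eq:harmonic}
\Sigma_{a_T}\ \ge\ \sum_{k=1}^{T-1}\ln\Big(1+\frac{b_k}{b_{k+1}}\Big)
\ \ge\ (T-1)\ln2-\frac12\ln m .
\end{equation}

\emph{Bounding the sum.} Replace the set of label values by a Poisson process of rate $m$ on $[0,1]$. Then $A$ has independent Poisson increments. A Poisson variable of any mean equals $k\ge0$ with probability at most $(k+1)^{-1/2}$.

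Fix $0\le j<\ell\le m$ and condition on $A(0),\dots,A(j)$. The event $A(i)-i=g$ prescribes the value $g+i-A(j)$ for $A(i)-A(j)$. For fixed $g$, these values are distinct for distinct $i$. So the conditional expectation of $\Sigma_\ell-\Sigma_j$ is at most
\[
\sum_{g=1}^m\frac1g\sum_{k=0}^{\ell-1}\frac1{\sqrt{k+1}}\le2H_m\sqrt\ell .
\]
By Markov's inequality, after any stopping time the sum gains more than $4H_m\sqrt\ell$ by index $\ell$ with conditional probability at most $1/2$. Each term is at most $1$. Applying this $\lambda$ times in succession gives $\Prb(\Sigma_\ell>5\lambda H_m\sqrt\ell)\le2^{-\lambda}$.

We recover the original labels by conditioning the Poisson process to have $m$ points, an event of probability at least $1/(e\sqrt m)$. So with probability at least $1-em^{3/2}2^{-\lambda}$, we have $\Sigma_\ell\le5\lambda H_m\sqrt\ell$ for all $\ell\le m$. The lemma follows from~\eqref{eq:harmonic}, since $5.5/\ln2<8$.
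\end{proof}

\subsection{An auxiliary process}

Fix $1\le N\le n$ and condition on $R$. An \emph{outcome} is now an assignment of heads to the edges of $R$, and all outcomes are equally likely. We compare the algorithm with a process that uses global reachability only when a cascade has died out.

Let $t_0$ be the least $t$ with $|V^t|\le N$, and put $W_0=V^{t_0}$. If there is no such $t$, put $W_0=\emptyset$. \emph{Phase} $j\ge0$ computes
\[
Y_j=\Gamma(W_j),\qquad X_0=Y_j,\qquad X_{k+1}=\Lambda(Y_j,R(X_k)),
\]
and defines $W_{j+1}$ as the limit of the decreasing sequence $(X_k)$. Let $r\le N$ be the least $j$ with $Y_j=W_j$.

Since $W_{j+1}=\Lambda(Y_j,R(W_{j+1}))$, every $W_j$ is closed in $G_\eps$. For the same reason:
\begin{itemize}
\item[$(*)$] For $j\ge1$, every vertex of $W_j$ has an intact path inside $W_j$ to $B$ or to the tail of an edge of $R(W_j)$.
\end{itemize}
Let $E_j$ be the set of rewired edges with both ends in $Y_j$.

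\begin{lemma}\label{lem:invariance}
Give the edges of $E_j$ new heads in $Y_j$, in such a way that $\Gamma(Y_j)=Y_j$ still holds. Then $W_0,Y_0,\dots,W_j,Y_j$ do not change.
\end{lemma}
\begin{proof}
The set $W_0$ is unchanged by Lemma~\ref{lem:locality}. Every set $X$ computed up to $Y_j$ contains $Y_j$, so $R(X)$ is unchanged. The set $\Gamma(X)$ is unchanged as well, since it consists of the vertices that reach $B\cup Y_j$ inside $X$.
\end{proof}

\begin{lemma}[Cost of conditioning]\label{lem:conditioning}
Fix $j$. Condition on $Y_j\neq\emptyset$, on the sets $Y_j$ and $E_j$, and on the heads of all edges outside $E_j$. Then every event has at most $n$ times the probability that it would have if the heads of $E_j$ were independent and uniform in $Y_j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:invariance}, the conditional law is uniform on the assignments $E_j\to Y_j$ for which $\Gamma(Y_j)=Y_j$. We show that these form at least a fraction $1/n$ of all assignments.

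At least one such assignment exists. Hence $Y_j$ meets $B$, and each of its vertices has an intact path inside $Y_j$ to $B$ or to the tail of an edge of $E_j$. Put the vertices of the first kind into block~$0$. For each other vertex choose such an edge, and group these vertices by the chosen edge. This gives blocks $1,\dots,k$ with distinct edges $e_1,\dots,e_k$. Let $q_i$ be the fraction of $Y_j$ in block $i$.

For a uniform assignment, draw an arc from each $i\ge1$ to the block containing the head of $e_i$. If the arcs form a tree directed towards $0$, then $\Gamma(Y_j)=Y_j$. By Proposition~\ref{prop:facts}(4), this has probability $q_0\ge1/n$.
\end{proof}

\begin{lemma}[Main lemma for the number of phases]\label{lem:phases}
We have $\Exp[r]=O(\log^2n)$.
\end{lemma}
\begin{proof}
At most $1+\log_2n$ phases have $|Y_j|<|W_j|/2$. Call the other phases with $1\le j<r$ \emph{light}. We bound their expected number by moving mass between outcomes.

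\emph{Sending mass.} Let $j$ be a light phase of an outcome $\omega$. No edge leads from $W_j\setminus Y_j$ to $Y_j$. So we can choose a bottom strongly connected component $C$ of the graph induced on $W_j$ with $C\cap Y_j=\emptyset$. It contains no B\"uchi vertex. By $(*)$, the number $s$ of rewired edges inside $C$ is at least one.

For each such edge $e$ and each $z\in Y_j$, let $\omega'$ arise by redirecting $e$ to $z$. Send mass
\[
\frac1{s|Y_j|}\le\frac2{s|W_j|}
\]
from $\omega$ to $\omega'$, and label it $(e,w)$, where $w$ is the old head of $e$. Each light phase sends total mass $1$. It suffices to show that every outcome receives mass $O(\log^2n)$.

In $\omega'$ we still have $\Gamma(Y_{j-1})=Y_{j-1}$, because a path that used $e$ can continue from $z$ inside $Y_j$. By Lemma~\ref{lem:invariance}, the process is unchanged up to $Y_{j-1}$. Both heads of $e$ lie in $W_j$, so the cascade that leads to $W_j$ is unchanged too. Thus $\omega$ and $\omega'$ have the same sets $W_0,\dots,W_j$.

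\emph{Receiving mass.} Fix $\omega'$ and $w$. A label $(e,w)$ determines $\omega$. It also determines the phase $j=j_e$, as the one in which the tail of $e$ lies in $W_j\setminus Y_j$ under $\omega$. Write $C_e$ and $s_e$ for the corresponding component and number of edges. In $\omega'$, the set $C_e$ consists exactly of the vertices reachable from $w$ inside $W_{j_e}$ without using $e$.

Consider two labels $(e,w)$ and $(e',w)$ with $e\ne e'$ and $j_e\le j_{e'}$. In $\omega'$, take a path inside $C_{e'}$ from $w$ to the tail of $e'$. If it uses $e$, then $e$ is one of the edges counted by $s_{e'}$. Otherwise this path, extended by $e'$, lies in $W_{j_e}$ and avoids $e$, so $e'$ is counted by $s_e$.

Consequently, if $k$ of the labels $(e,w)$ have $s_e\le\sigma$, then $\binom k2\le k(\sigma-1)$, and so $k<2\sigma$. The $i$th smallest value of $s_e$ is therefore at least $i/2$, and $\sum_e1/s_e\le2H_{dn}$.

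For $w\in W_0$, let $\mu(w)$ be the least size of a set $W_j$ of $\omega'$ that contains $w$. The sets $W_j$ are nested, so at most $k$ vertices have $\mu(w)\le k$. Hence $\sum_w1/\mu(w)\le H_n$, and $\omega'$ receives mass at most $\sum_w4H_{dn}/\mu(w)\le4H_{dn}H_n$.
\end{proof}

\subsection{Expected number of iterations and running time}

Let $I_N$ be the number of iterations $t\le I$ with $N/2<|V^t|\le N$.

\begin{lemma}\label{lem:scale}
With $K$ as in Lemma~\ref{lem:local}, we have $\Exp[I_N]=O(K\sqrt N\log^3n)$.
\end{lemma}
\begin{proof}
The cascade of phase $j$ is the process of Lemma~\ref{lem:cascade} with $F=E_j$, $Y=Y_j$, the map $\varphi$ giving the heads, and
\[
L(S)=Y_j\setminus\Lambda(Y_j,E_j\setminus S).
\]
Indeed, $S_k$ is the set of edges of $E_j$ with head outside $X_k$. Let $T_j$ and $a_j$ be the values of $T$ and $|S_T|$ for this phase; both are $0$ if $E_j=\emptyset$. The phase reaches $W_{j+1}$ after one application of $\Gamma$ and $T_j+1$ applications of $\Lambda$.

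By Lemmas~\ref{lem:cascade} and~\ref{lem:conditioning}, for a suitable $\lambda=O(\log n)$, with probability $1-O(n^{-2})$ all $j<r$ satisfy $T_j\le1+8\lambda H_{dn}\sqrt{a_j}$. Assume this and the conclusion of Lemma~\ref{lem:local}. The excluded outcomes contribute $o(1)$ to $\Exp[I_N]$.

The edges counted by $a_j$ have their tails in $W_0$ and their heads in $Y_j\setminus W_{j+1}$. Hence $\sum_ja_j\le dN$. By the Cauchy--Schwarz inequality and $r\le N$, the total number $Q$ of applications of $\Gamma$ and $\Lambda$ that lead from $W_0$ to $W_r$ satisfies
\[
Q\le3r+8\lambda H_{dn}\sqrt{rdN}=O\big(\sqrt{rN}\log^2n\big).
\]

We claim that $I_N\le KQ+1$. Suppose not. Then iteration $t_0+KQ+1$ is executed, and $|V^{t+1}|>N/2$ for all $t\le t_0+KQ$. For such $t$, any $K$ iterations of the algorithm achieve at least one step of the auxiliary process:
\begin{itemize}
\item if $V^t\subseteq W_j$, then $V^{t+K}\subseteq\Gamma(V^t)\subseteq Y_j$;
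\item if $V^t\subseteq X_k$ in phase $j$, then $V^{t+K}\subseteq\Lambda(V^t,R(V^t))\subseteq\Lambda(Y_j,R(X_k))=X_{k+1}$.
\end{itemize}
Hence $V^{t_0+KQ}\subseteq W_r$. The set $W_r$ is closed and $\Gamma(W_r)=W_r$, so all its vertices are winning. The algorithm therefore stops by iteration $t_0+KQ$, a contradiction.

Finally, $\Exp[\sqrt r]\le\sqrt{\Exp[r]}=O(\log n)$ by Lemma~\ref{lem:phases}.
\end{proof}

\begin{theorem}\label{thm:above}
Fix $d\ge2$ and $1-1/d\le\eps<1$. Let $\kappa=6$ if $\eps=1-1/d$, and $\kappa=4$ otherwise. Then
\[
\Omega(\sqrt n)\le\Iter_d(n,\eps)\le O(\sqrt n\log^\kappa n)
\quad\text{and}\quad
\Omega(n^{3/2})\le\Time_d(n,\eps)\le O(n^{3/2}\log^\kappa n).
\]
\end{theorem}
\begin{proof}
The lower bounds are Lemma~\ref{lem:lower2}. For the upper bounds, we have $I\le1+\sum_NI_N$, where $N$ ranges over the values $n/2^i\ge1$ with $i\ge0$. We apply Lemmas~\ref{lem:local} and~\ref{lem:scale}. If $\eps>1-1/d$, then $\Exp[I_N]=O(\sqrt N\log^4n)$, and these bounds form a geometric series. If $\eps=1-1/d$, then each of the $O(\log n)$ terms has expectation $O(\sqrt n\log^5n)$. Each iteration takes $O(n)$ time.
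\end{proof}

\appendix
\section{Technical Appendix}

\begin{proposition}[Standard facts]\label{prop:facts}
\leavevmode
\begin{enumerate}
\item (Hoeffding~\cite{Hoe63}.) A sum of $m$ independent $\{0,1\}$-valued variables exceeds its mean by at least $u>0$ with probability at most $e^{-2u^2/m}$. The same holds for falling below the mean.
\item (Dvoretzky--Kiefer--Wolfowitz, in the form of~\cite{Mas90}.) If $\xi_1,\dots,\xi_m$ are independent and identically distributed real variables and $u>0$, then
\[
\Prb\Big(\sup_x\big|\,|\{i:\xi_i\le x\}|-m\,\Prb(\xi_1\le x)\big|>u\Big)\le2e^{-2u^2/m}.
\]
\item (See~\cite{AN72}.) The generation sizes of a Galton--Watson process with mean offspring greater than $1$ tend to infinity with positive probability.
\item (Weighted Cayley formula; see~\cite{Moon70}.) Let $q_0,\dots,q_k\ge0$ sum to $1$. If each $i\in\{1,\dots,k\}$ independently chooses a parent $j\in\{0,\dots,k\}$ with probability $q_j$, then the result is a tree directed towards $0$ with probability $q_0$.
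\item (Stirling.) For $k\ge1$ we have $1/(e\sqrt k)\le k^ke^{-k}/k!\le1/\sqrt{2\pi k}$. The middle term is the largest probability that a Poisson variable equals $k$, attained at mean $k$.
\end{enumerate}
\end{proposition}

The following is a form of the principle of deferred decisions.

\begin{proposition}[Adaptive ranks]\label{prop:ranks}
Let $\varphi:F\to V$ be a uniformly random map on a finite set $F$. List $V$ as $v_1,\dots,v_n$ by a fixed rule under which each $v_k$ is determined by $\varphi^{-1}(v_1),\dots,\varphi^{-1}(v_{k-1})$. Then the positions of the values $\varphi(e)$, $e\in F$, in this list are independent and uniform on $\{1,\dots,n\}$.
\end{proposition}
\begin{proof}
The positions determine the sets $\varphi^{-1}(v_k)$, hence the list, and hence $\varphi$. So the map from $\varphi$ to its vector of positions is an injection between two sets of size $n^{|F|}$, and therefore a bijection.
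\end{proof}

\end{document}
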